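\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{Propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newenvironment{proof}[1][Proof.]{\par\noindent{\em #1} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\vh}{\hat{\mathbf{v}}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\title{Remaining loads in a PH/M/$c$ queue with constant impatience time: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note has two purposes. The first is to give a short, self-contained proof of the formula of Swensen (2022) for the stationary joint density of the remaining loads in a first-come first-served PH/M/$c$ queue with constant impatience time, under the spectral assumptions made in that paper. Lack of memory reduces the problem to one dimension, and one level crossing identity then supplies all the equations. The second is to show that the same argument gives a matrix-exponential form of the density without the spectral assumptions, together with the formula of Kawanishi and Takine (2015) for the virtual waiting time.
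\end{abstract}

\section{Introduction}

In a queue with impatient customers, or with bounded waiting time, a customer gives up if service has not begun within a prescribed time. Models of this kind are used for telephone systems and call centers. An early study of impatience is Ancker and Gafarian (1963).

The system treated here, PH/M/$c$+D, has $c$ servers and serves in order of arrival. Service times are independent and exponential with rate $\mu$. Arrivals form an independent renewal process with phase type inter-arrival times, and the impatience time is a constant $\tau>0$.

Under some spectral conditions, Swensen (2022) found the stationary joint density of the remaining loads of the servers, extending the Coxian case in Swensen (1986). The point of this note is that no $c$-dimensional analysis is needed to prove this. Given the smallest load, the amounts by which the other busy servers exceed it are independent exponential variables. The density of the smallest load solves a first order linear differential equation, and Swensen's formula is the expansion of the solution in eigenvectors.

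There are two earlier approaches. Swensen (2022), whose arXiv version we follow, inserts trial solutions in the Kolmogorov forward equations, which are partial integro-differential equations in up to $c$ variables. He then solves a partial differential equation in the region where all loads exceed $\tau$ and matches the two solutions. This requires a determinant identity, two rank lemmas and a lemma on linear independence, and several steps are referred to Swensen (1986). The other approach concerns the virtual waiting time, which is the smallest load. Choi, Kim and Zhu (2004) treated Markovian arrivals through a second order differential equation, and from their results Kawanishi and Takine (2015) obtained a matrix-exponential density for phase type arrivals. No result of these papers is used below. The formula of Kawanishi and Takine is derived on the way, and one substitution, in Section \ref{sec:lin}, does the work of the four algebraic lemmas. We also prove that the limiting distribution exists. The only theorem quoted is the limit theorem for regenerative processes.

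The tools are not new. Level crossing arguments for queues were developed by Brill and Posner (1977, 1981), and Bae and Kim (2010) applied them to the single server queue with renewal input and constant impatience time. That the virtual waiting time has exponential jumps with rate $c\mu$ underlies Baccelli and Hebuterne (1981) and Choi, Kim and Zhu (2004). The device of inspecting the servers at the end of the virtual wait is found, for instance, in Adan, Hathaway and Kulkarni (2019). What is added here is the use of these ideas to obtain the whole joint distribution, with Swensen's coefficients.

Let $(\bga,T)$ represent the inter-arrival distribution. Thus $\bga$ is a probability row vector of length $m$, and $T$ is the $m\times m$ matrix of transition rates among the transient states of an absorbing Markov chain. We write $\ee$ for the column of ones, $I$ for the identity matrix and $\TT=-T\ee$ for the column of absorption rates. Eigenvectors and their coefficients may be complex.

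Section \ref{sec:main} contains the theorem and the reduction to the smallest load. The distribution of that load is found in Section \ref{sec:vwt}, and Section \ref{sec:lin} finishes the proof. The level crossing identity and two lemmas on the stationary process are proved in the appendices.

\section{Distribution of the remaining loads}\label{sec:main}

Let $J(t)$ be the phase of the arrival process. The remaining load $V_l(t)$ is the time server $l$ would need to become idle if nobody arrived after time $t$. Positive loads decrease at unit rate. An arriving customer adds a service time to the smallest load if that load is at most $\tau$, and otherwise leaves the loads unchanged. If several servers are idle, one is chosen uniformly at random. The process $(J,V_1,\ldots,V_c)$ is Markovian. Put
\[
Q=T+\TT\bga,\qquad M=T+c\mu\,\ee\bga,\qquad A_i=i\mu(I-\ee\bga)-T,\quad 0\le i<c .
\]
Here $Q$ is the generator of $J$. We shall often use that $Q\ee=0$ and $A_i\ee=\TT$.

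Swensen's conditions are the following.

\begin{Assumption}\label{ass}
\begin{itemize}
\item[i)] The eigenvalues $c\eta_1,\ldots,c\eta_m$ of $M$ are distinct, and none of them is an eigenvalue of $T$.
\item[ii)] $Q$ is irreducible, and its eigenvalues $\kappa_1,\ldots,\kappa_m$ are distinct.
\end{itemize}
\end{Assumption}

Let the $k$th row of $B$ be a left eigenvector of $Q$ for $\kappa_k$, and set
\[
D=\mathrm{diag}\big((c\mu-\kappa_k)^{-1}\big),\quad
E=\mathrm{diag}\big(e^{-c\eta_k\tau}\big),\quad
R_k=\TT\bga(c\eta_kI-T)^{-1}.
\]

\begin{Theorem}[Swensen]\label{thm}
Let Assumption \ref{ass} hold for the PH/M/$c$+D queue described above. From any initial state the law of the remaining loads converges in total variation to a stationary law. On the set where all $v_l>0$ this law has density
\begin{equation}\label{eq:dens}
\mu^{c-1}e^{-\mu(v_1+\cdots+v_c)+c\mu s}\sum_{k=1}^m\delta_k\,\yy_c^k\ee\;e^{-c\eta_ks},
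\qquad s=\tau\wedge\min_l v_l ,
\end{equation}
where $\bde=(\delta_1,\ldots,\delta_m)$ is the unique vector satisfying
\begin{equation}\label{eq:lin}
\bde EY_{c-1}\big[c\mu\,\TT\bga B^{-1}DB-A_{c-1}\big]=0
\end{equation}
and
\begin{equation}\label{eq:norm}
\sum_{k=1}^m\delta_k\Big\{\sum_{i=0}^{c-1}\binom ci\yy_i^k\ee
+\yy_c^k\ee\Big[\frac{e^{-c\eta_k\tau}}{\mu}+\frac{1-e^{-c\eta_k\tau}}{\eta_k}\Big]\Big\}=1 .
\end{equation}
Here $Y_i$ has rows $\yy_i^1,\ldots,\yy_i^m$. The vector $\yy_{c-1}^k$ is any nonzero solution of
\begin{equation}\label{eq:y}
\yy\,[A_{c-1}-c\mu R_k]=0,
\end{equation}
which determines it up to a scalar factor. The matrices $A_i$ are nonsingular, and
\begin{equation}\label{eq:rec}
\yy_c^k=c\mu\,\yy_{c-1}^kR_k,\qquad
\yy_i^k=(c-i)\mu\,\yy_{i+1}^kA_i^{-1},\quad 0\le i\le c-2 .
\end{equation}
\end{Theorem}

{\em Remark 1.} If $\eta_k=0$, which occurs when the arrival rate equals $c\mu$, the quotient $(1-e^{-c\eta_k\tau})/\eta_k$ in (\ref{eq:norm}) is read as $c\tau$.

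\medskip
{\em Remark 2.} Swensen scales $\yy_{c-1}^k$ to have first entry $1$. Theorem \ref{thm} covers that choice whenever it is possible. We allow any scaling because the first entry can vanish. For example, let $c=1$, $\mu=3$, $\bga=(0,\frac23,\frac13)$, and let $T$ have rows $(-1,0,0)$, $(1,-1,0)$, $(0,0,-3)$. The eigenvalues of $M$ are $-2,\pm\sqrt5$ and those of $Q$ are $0,-2\pm\mathrm{i}/\sqrt3$, so Assumption \ref{ass} holds. For $\eta_k=-2$ the solutions of (\ref{eq:y}) are the multiples of $(0,6,-1)$.

\medskip
The proof has three steps, of which only the last uses Assumption \ref{ass}.

The first step is the reduction to one dimension. Convergence to a stationary law is Lemma \ref{lem:limit} in Appendix B, and variables without a time argument will have this law. Let $W=\min_lV_l$ be the virtual waiting time and $N$ the number of busy servers. By Lemma \ref{lem:excess}, given $(J,N,W)$, the servers with $V_l>W$ form a uniformly chosen set of size $N\wedge(c-1)$, and their {\em excesses} $V_l-W$ are independent and exponential with rate $\mu$. Consequently, if $W$ has density $g$ on $(0,\infty)$, the loads have density
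\begin{equation}\label{eq:lift}
\frac1c\,g(w)\,\mu^{c-1}e^{-\mu(v_1+\cdots+v_c-cw)},\qquad w=\min_lv_l>0 .
\end{equation}

The second step, in Section \ref{sec:vwt}, is to find $g$. The third, in Section \ref{sec:lin}, is to write the result in a basis of left eigenvectors of $M$.

\section{Density of the virtual waiting time}\label{sec:vwt}

For an event $\mathcal A$ let $\PP(\mathcal A)$ be the row vector with entries $P(\mathcal A,\,J=j)$, and put $\bpi_i=\PP(N=i)$. Let $X$ be the $i$th largest load, $1\le i\le c$, and let $X^*$ be the value it would jump to if a customer with an independent service time arrived. Lemma \ref{lem:cross} in Appendix A says that $\PP(X>w)$ is Lipschitz in $w\ge0$ and that
\begin{equation}\label{eq:cross}
\lim_{h\downarrow0}\frac{\PP(w<X\le w+h)}h
=\PP(X>w)\,Q+\PP(X\le w<X^*)\,\TT\bga,\qquad w\ge0 .
\end{equation}
In words, the flow down through level $w$ is balanced by phase changes above $w$ and by jumps across $w$, after which the phase has law $\bga$.

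Define
\[
\vh=c\mu\,\bga(c\mu I-Q)^{-1}=c\mu\int_0^\infty e^{-c\mu x}\bga e^{Qx}\,dx .
\]
This is a probability vector, since $e^{Qx}$ is stochastic.

\begin{Propo}\label{prop}
For any phase type distribution $(\bga,T)$ there is a continuous row vector function $\ff$ on $[0,\infty)$ with $\PP(W>w)=\int_w^\infty\ff(x)\,dx$. With $p=\ff(\tau)\ee$ it satisfies
\begin{align}
\ff(w)&=\ff(0)e^{-Mw},&&0\le w\le\tau,\label{eq:below}\\
\ff(w)&=p\,e^{-c\mu(w-\tau)}\,\vh,&&w\ge\tau .\label{eq:above}
\end{align}
Moreover,
\begin{equation}\label{eq:levels}
\bpi_{c-1}A_{c-1}=\ff(0),\qquad \bpi_iA_i=(i+1)\mu\,\bpi_{i+1},\quad 0\le i\le c-2 .
\end{equation}
\end{Propo}

\begin{proof}
Take $X=W$ in (\ref{eq:cross}) and call the limit $\ff(w)$. With $\GG(w)=\PP(W>w)$ and $u(w)=\PP(W\le w<W^*)\TT$ the identity reads
\begin{equation}\label{eq:f}
\ff(w)=\GG(w)Q+u(w)\bga .
\end{equation}
Multiplication by $\ee$ gives $u=\ff\ee$. Since $\GG$ is Lipschitz, $\GG(w)=\int_w^\infty\ff(x)\,dx$.

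An arrival raises $W$ only if $N\ge c-1$ and $W\le\tau$. The jump is then the minimum of the new service time and the $c-1$ excesses. Given $(J,N,W)$ it is therefore exponential with rate $c\mu$, so
\begin{equation}\label{eq:u}
u(w)=e^{-c\mu w}\Big(\bpi_{c-1}+\int_0^{w\wedge\tau}e^{c\mu x}\ff(x)\,dx\Big)\TT .
\end{equation}
Thus $u$ is continuous. By (\ref{eq:f}) so is $\ff$, and $\GG'=-\ff$.

For $0<w<\tau$, (\ref{eq:u}) gives $u'=\ff\TT-c\mu\,\ff\ee$. Differentiating (\ref{eq:f}),
\[
\ff'=-\ff Q+\ff\TT\bga-c\mu\,\ff\ee\bga=-\ff M ,
\]
which proves (\ref{eq:below}).

For $w\ge\tau$, (\ref{eq:u}) gives $u(w)=pe^{-c\mu(w-\tau)}$. By (\ref{eq:f}) the function $x\mapsto\GG(w+x)e^{Qx}$ has derivative $-u(w+x)\bga e^{Qx}$, and it vanishes at infinity. Hence
\[
\GG(w)=\int_0^\infty u(w+x)\bga e^{Qx}\,dx=\frac{u(w)}{c\mu}\,\vh ,
\]
and differentiation proves (\ref{eq:above}).

Finally, let $X$ be the $i$th largest load and let $\dd_i$ be the limit in (\ref{eq:cross}) at $w=0$. Then $\dd_c=\ff(0)$. For $i<c$ we have $\dd_i=i\mu\bpi_i$. Indeed, Lemma \ref{lem:excess} gives $\PP(0<X\le h,\,N=i)=(1-e^{-i\mu h})\bpi_i$. If $0<X\le h$ and $N>i$, then two loads lie in $(0,h]$, and this has probability $O(h^2)$ by the same lemma and the boundedness of $\ff$. Now (\ref{eq:cross}) reads
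\[
\dd_i=\PP(N\ge i)\,Q+\bpi_{i-1}\TT\bga,\qquad 1\le i\le c .
\]
Multiplying on the right by $I-\ee\bga$ removes the last term and leaves $\dd_i(I-\ee\bga)=\PP(N\ge i)Q$. With $\dd_0=0$ this is also true for $i=0$, because $J$ is stationary. Therefore, for $0\le i<c$,
\[
\dd_{i+1}=\big(\PP(N\ge i)-\bpi_i\big)Q+\bpi_i\TT\bga
=i\mu\bpi_i(I-\ee\bga)-\bpi_iT=\bpi_iA_i ,
\]
which is (\ref{eq:levels}).
\end{proof}

By (\ref{eq:above}), $\ff(w)e^{c\mu w}$ is constant for $w\ge\tau$. Taking $g=\ff\ee$ in (\ref{eq:lift}), we find that the density of the loads is
\begin{equation}\label{eq:joint}
\frac1c\,\mu^{c-1}e^{-\mu(v_1+\cdots+v_c)+c\mu s}\,\ff(s)\ee,\qquad s=\tau\wedge\min_lv_l>0 .
\end{equation}

{\em Remark 3.} Equations (\ref{eq:below}) and (\ref{eq:above}) give $\ff(s)=p\,\vh e^{M(\tau-s)}$ for $s\le\tau$. This is the formula of Kawanishi and Takine (2015), since $\vh(c\mu I-T)=(c\mu+\vh\TT)\bga$ shows that $\vh$ is proportional to $\bga(c\mu I-T)^{-1}$. By (\ref{eq:levels}) and Lemma \ref{lem:alg} i) below, each $\bpi_i$ with $i<c$ is also $p$ times a known vector, so $p$ is fixed by the total mass. Thus (\ref{eq:joint}) determines the density of the loads even when Assumption \ref{ass} fails.

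\section{The linear equations (\ref{eq:lin}) and (\ref{eq:norm})}\label{sec:lin}

The vectors in the theorem are identified by the substitution $\mathbf z=\yy A_{c-1}$. Part i) of the next lemma is known from Neuts (1982), and we include a proof.

\begin{lemma}\label{lem:alg}
i) The matrices $A_0,\ldots,A_{c-1}$ are nonsingular.

ii) Under Assumption \ref{ass} i), a vector $\yy$ solves (\ref{eq:y}) if and only if $\mathbf z=\yy A_{c-1}$ satisfies $\mathbf zM=c\eta_k\mathbf z$.
\end{lemma}

\begin{proof}
i) If $\mathbf xA_i=0$, then $\mathbf x=i\mu(\mathbf x\ee)\bga(i\mu I-T)^{-1}$ and $\mathbf x\TT=\mathbf xA_i\ee=0$. The number $\bga(i\mu I-T)^{-1}\TT$ is positive, being the Laplace transform of the inter-arrival time at $i\mu$. So $i\mu(\mathbf x\ee)=0$, and hence $\mathbf x=0$.

ii) Since $\yy\TT=\mathbf z\ee$, equation (\ref{eq:y}) says that $\mathbf z=c\mu\,\mathbf z\ee\bga(c\eta_kI-T)^{-1}$. Multiply on the right by $c\eta_kI-T$.
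\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}.]
The eigenvalues of $M$ are simple. By Lemma \ref{lem:alg} the solutions of (\ref{eq:y}) therefore form a one-dimensional space, and the vectors $\yy_c^k=c\mu\,\yy_{c-1}^kR_k=\yy_{c-1}^kA_{c-1}$ form a basis of left eigenvectors of $M$. So $Y_c=Y_{c-1}A_{c-1}$ is nonsingular, and we may define $\bde$ by $\ff(0)=c\,\bde Y_c$. Then
\begin{equation}\label{eq:expand}
\ff(s)=c\sum_{k=1}^m\delta_ke^{-c\eta_ks}\yy_c^k\quad(0\le s\le\tau),\qquad
\bpi_i=\binom ci\sum_{k=1}^m\delta_k\yy_i^k\quad(0\le i<c).
\end{equation}
The first formula is (\ref{eq:below}). The second follows from (\ref{eq:levels}) and (\ref{eq:rec}) by downward induction from $i=c-1$, as $(i+1)\binom c{i+1}=(c-i)\binom ci$. Inserting the first formula in (\ref{eq:joint}) gives (\ref{eq:dens}).

It remains to see that (\ref{eq:lin}) and (\ref{eq:norm}) characterize $\bde$. By the definitions of $B$ and $D$ we have $B^{-1}DB=(c\mu I-Q)^{-1}$. The bracket in (\ref{eq:lin}) is thus $\TT\vh-A_{c-1}=A_{c-1}(\ee\vh-I)$, and (\ref{eq:lin}) becomes
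\[
\bde EY_c(\ee\vh-I)=0 .
\]
Since $\vh\ee=1$, this says exactly that $\bde EY_c$ is a multiple of $\vh$. The solutions of (\ref{eq:lin}) therefore form a one-dimensional space. It contains our $\bde$, because $c\,\bde EY_c=\ff(\tau)=p\vh$. By (\ref{eq:expand}) and (\ref{eq:above}), the left side of (\ref{eq:norm}) at our $\bde$ is
\[
\sum_{i=0}^{c-1}\bpi_i\ee+\frac{\ff(\tau)\ee}{c\mu}+\int_0^\tau\ff(s)\ee\,ds
=P(W=0)+P(W>\tau)+P(0<W\le\tau)=1 .
\]
That side is linear in $\bde$, so no other multiple of $\bde$ satisfies (\ref{eq:norm}).
\end{proof}

{\em Remark 4.} The proof also gives the rest of the distribution. By (\ref{eq:expand}) and Lemma \ref{lem:excess}, a specified set of $i<c$ servers is the set of busy servers with probability $\sum_k\delta_k\yy_i^k\ee$. Their loads are then independent and exponential with rate $\mu$.

\section*{Appendices}
\appendix

\section{The level crossing identity}

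Assumption \ref{ass} is not used in the appendices. Here we work with the stationary process, which exists by Lemma \ref{lem:limit}.

\begin{lemma}\label{lem:cross}
If $X$ is the $i$th largest load, $1\le i\le c$, then $w\mapsto\PP(X>w)$ is Lipschitz on $[0,\infty)$ and (\ref{eq:cross}) holds.
\end{lemma}

\begin{proof}
Between arrivals $X(t)$ decreases at unit rate until it reaches $0$, and at arrivals it cannot decrease. So $X(0)>w+h$ implies $X(h)>w$, and stationarity gives
\begin{equation}\label{eq:step}
\PP(X>w)=\PP(X>w+h)\,e^{Qh}+\mathbf r(h),
\end{equation}
where $r_j(h)=P\big(X(0)\le w+h,\ X(h)>w,\ J(h)=j\big)$. This event requires an arrival in $(0,h]$. Hence $\mathbf r(h)=O(h)$ uniformly in $w$, and the Lipschitz property follows.

Condition on the loads at time $0$, on $J(0)=l$ and on the service time of the next customer, and compute $X^*$ from these data. Two or more events of the arrival process, meaning phase changes or arrivals, occur in $(0,h]$ with probability $O(h^2)$. With probability $h\TT_l\gamma_j+O(h^2)$ there is a single event, which is an arrival and leaves the phase at $j$. Consider this case, with $h$ small in terms of the conditioning data. Wherever in $(0,h]$ the arrival falls, the customer is accepted if and only if $W(0)\le\tau$, and so $X^*-h\le X(h)\le X^*$. For all sufficiently small $h$ the conditions $X(0)\le w+h$ and $X(h)>w$ are then equivalent to $X(0)\le w<X^*$. By bounded convergence,
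\[
\mathbf r(h)/h\to\PP(X\le w<X^*)\,\TT\bga .
\]
Together with $e^{Qh}=I+Qh+O(h^2)$ in (\ref{eq:step}), this gives (\ref{eq:cross}).
\end{proof}

\section{Two lemmas}

Since service times are exponential, we may generate them by giving each server a Poisson clock of rate $\mu$. The clocks are independent of each other and of the arrivals. A ring ends the service in progress at that server, if there is one. Prescribed initial loads are worked off first, without regard to the clocks.

We use the following theorem; see Asmussen (2003), Section VI.1. Suppose that a regenerative process with right-continuous paths has an almost surely finite delay, and that its cycle length is absolutely continuous with finite mean. Then its law at time $t$ converges in total variation as $t\to\infty$, to a limit which depends only on the law of a cycle.

\begin{lemma}\label{lem:limit}
The law of $(J(t),V_1(t),\ldots,V_c(t))$ converges in total variation to a stationary law which does not depend on the initial state.
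\end{lemma}

\begin{proof}
The process regenerates when an arrival finds the system empty. Consider an arrival at a time $a$ when the initial loads have been worked off. None of the customers present at $a$ waits beyond $a+\tau$. The next arrival therefore finds the system empty if it comes after $a+\tau+1$ and every clock rings in $(a+\tau,a+\tau+1)$. Given the arrivals and rings up to time $a$, this has probability
\[
\varepsilon=\bga e^{T(\tau+1)}\ee\,(1-e^{-\mu})^c>0 .
\]
So the delay is finite, and the mean number of arrivals in a cycle is at most $1/\varepsilon$. By Wald's identity the cycle length has finite mean. It is absolutely continuous, since it equals one of the countably many partial sums of inter-arrival times, each of which has a density. The quoted theorem applies, and a total variation limit of a Markov process is stationary.
\end{proof}

\begin{lemma}\label{lem:excess}
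Under the stationary law, given $(J,N,W)$, the set $\{l:V_l>W\}$ is uniformly distributed among the sets of $N\wedge(c-1)$ servers. Given this set as well, the excesses $V_l-W$ of its members are independent and exponential with rate $\mu$.
\end{lemma}

\begin{proof}
Start with an empty system, fix $t$, and suppress the arrivals after $t$. This does not change the loads at time $t$. Regard the arrival process up to $t$, and the random numbers used to choose among idle servers, as known from the start. Then $\sigma=t+W(t)$ is the first time from $t$ on at which some server is idle, so it is a stopping time for the clocks.

The history up to $\sigma$ determines $J(t)$, $N(t)$, $W(t)$ and the set of servers busy at $\sigma$, which is $\{l:V_l(t)>W(t)\}$. If $N(t)<c$, then $\sigma=t$ and the set has $N(t)$ members. If $N(t)=c$, it has $c-1$ members, because almost surely no two clocks ring together. Given $(J(t),N(t),W(t))$ it is uniformly distributed, by the symmetry of the servers.

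Nobody is waiting at time $\sigma$. The excess of a busy server is therefore the time from $\sigma$ to the next ring of its clock. By the strong Markov property these times are exponential with rate $\mu$, and independent of each other and of the history up to $\sigma$.

Thus the conditional law of the loads given $(J(t),N(t),W(t))$ is the stated one for every $t$. It does not depend on $t$, so it is preserved in the total variation limit of Lemma \ref{lem:limit}.
\end{proof}

\end{document}
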